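# The Worst-Case Number of Corner Portfolios under a Second-Order Dominance Constraint with a Fixed Number of Assets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the long-only portfolios of $n$ assets whose return dominates a reference return in the second order. The asset returns have $T$ scenarios, and the reference return has at most $m$ realizations. For fixed $n\ge3$ we prove that these portfolios form a polytope with $O(mT^{n-2})$ facets and $O(m^{\lfloor (n-1)/2\rfloor}T^{n-2})$ vertices. For $18n\le m\le T$ we construct markets that attain each bound up to a factor depending only on $n$. Their scenarios are equally likely, and the reference portfolio is the equally weighted index. The vertex bound is attained along a single frontier: the optimal expected return as a function of a limit on the share of one asset. For $m=T$ this frontier has $\Theta(T^{\lfloor(3n-5)/2\rfloor})$ break points in the worst case.

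KEYWORDS: Portfolio optimization, stochastic dominance, parametric programming, upper bound theorem, utility functions.

## 1 Introduction

A portfolio model is usually solved for a whole range of values of some parameter. In the mean–variance theory [9] the resulting frontier is determined by finitely many *corner portfolios*. The same holds for piecewise linear risk measures, whose frontiers can be traced by the parametric simplex method [17]. The number of corners bounds from below the work of any method that lists them.

Dentcheva and Ruszczyński [3] proposed to control risk by requiring that the portfolio return dominate a reference return in the second order. If the reference return has $m$ realizations, this requirement reduces to $m$ bounds on expected shortfalls. With $T$ scenarios it becomes a linear system with $mT$ additional variables, whose multipliers define a utility function. Formulations with fewer constraints were given by Luedtke [8]. For equally likely scenarios, one of size $O(T\log T)$ follows from the work of Goemans [5]. Cutting plane methods [4, 6, 16] avoid additional variables by selecting inequalities from a family that is exponential in $T$. These results do not say how many of the inequalities can be essential for a given number of assets, or how many corner portfolios can occur.

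Two related cases are understood. Let $d=n-1$ be the dimension of the set of allocations. A polytope defined by $m$ linear inequalities has $O(m^{\lfloor d/2\rfloor})$ vertices [11], and Amenta and Ziegler [1] showed that a planar projection can retain this order. One bound on a sum of $T$ absolute values of linear forms defines the polar of a zonotope. It has $O(T^{d-1})$ vertices, and the construction of Rörig, Witte and Ziegler [15] attains this order in a planar projection. For $m\le T$, placing such examples in separate groups of variables gives no more than order $T^{d-1}$. We know of no earlier example for the dominance model that exceeds this order.

In this paper we show that the worst case for a dominance constraint is the *product* of the two orders. For fixed $n\ge3$ and $18n\le m\le T$, the largest number of vertices and the largest number of break points of a frontier are both

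$$\Theta\big(m^{\lfloor d/2\rfloor}\,T^{d-1}\big),$$

and the largest number of facets is $\Theta(mT^{d-1})$. For $m=T$ and $n=3,4,5,6,7$, the worst frontiers have order $T^2,T^3,T^5,T^6,T^8$ break points. In comparison, the corners of the mean–absolute deviation model are vertices of an arrangement of $T+n$ hyperplanes, so there are $O(T^{n-1})$ of them.

The upper bound combines Seidel's charging argument [18] with a count of the faces of an arrangement that cross a convex surface, a subject studied in [2]. The lower bound uses repeated folding, an idea familiar from deformed products [1, 7, 13] and from compositions of piecewise linear maps [12]. We add two devices. Two arithmetic progressions of returns, read against the reference return like the scales of a vernier, produce order $mT$ linear pieces from $O(T)$ scenarios. A fold with order $T$ pieces adds two functions without using another variable. Alternating these devices gives the product.

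## 2 The portfolio problem

Let the returns $R_1,\dots,R_n$ have joint realizations $r_{jt}$ with probabilities $p_t$, $t=1,\dots,T$. We put

$$X=\Big\{x\in\mathbb R^n: x\ge0,\ \sum_j x_j=1\Big\},\qquad R(x)=\sum_j x_jR_j,\qquad d=n-1.$$

For a reference return $Y$, the relation $R(x)\succeq_{(2)}Y$ means that $\mathbb E[(\eta-R(x))_+]\le\mathbb E[(\eta-Y)_+]$ for all $\eta\in\mathbb R$. If the realizations of $Y$ are $y_1,\dots,y_m$, then by [3, Prop. 1] it is equivalent to

$$\sum_{t=1}^T p_t\Big(y_i-\sum_{j=1}^n r_{jt}x_j\Big)_+\le\mathbb E\big[(y_i-Y)_+\big],\qquad i=1,\dots,m. \tag{1}$$

The feasible set

$$P=\{x\in X: R(x)\succeq_{(2)}Y\}$$

is therefore a polytope. We call its vertices *corner portfolios*. Limiting the share of the first asset gives the *frontier*

$$\Phi(b)=\max\big\{\mathbb E[R(x)]: x\in P,\ x_1\le b\big\}, \tag{2}$$

defined whenever this problem is feasible. It is concave and piecewise linear. Each of its break points is the image of a vertex of $P$ under the map $x\mapsto(x_1,\mathbb E[R(x)])$. Thus $P$ has at least as many vertices as $\Phi$ has break points.

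Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$. We shall use two elementary semicontinuity properties.

**(S1)** If polytopes $P_k$ converge to a polytope $P$ in the Hausdorff metric, then for large $k$ they have at least as many vertices as $P$. Indeed, a limit of convex hulls of $N$ points is a convex hull of $N$ points. If $P$ has full dimension, the same statement for facets follows by polarity.

**(S2)** If functions $\varphi_k$ converge pointwise on an interval to a function that is not affine there, then $\varphi_k$ is not affine there for large $k$. This can be tested at three points. In particular, for piecewise linear functions on an open interval, $\varphi_k$ eventually has at least as many break points as the limit.

## 3 Upper bounds

A *face* of an arrangement of hyperplanes is a nonempty set obtained by prescribing the sign ($+$, $-$ or $0$) of each defining affine function. Faces are relatively open. We call an arrangement *generic* if the hyperplanes through any one point have linearly independent normals. The next estimate is of a known type (see [2]), and we prove the version that we need.

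**Proposition 1** *Consider a generic arrangement of $N$ hyperplanes in $\mathbb R^d$ and a compact convex set $C$. At most $2\cdot3^d\sum_{j<d}\binom Nj$ faces meet both $C$ and its complement.*

**Proof.** Let $L$ range over the intersections of fewer than $d$ hyperplanes, including $L=\mathbb R^d$. Whenever $C\cap L\neq\emptyset$, mark its lexicographically smallest and largest points. A point lies in the closures of at most $3^d$ faces. It is therefore enough to show that the closure $\bar G$ of each face under consideration contains a marked point.

Let $x$ be the lexicographically smallest point of $\bar G\cap C$, and let $L$ be the intersection of all hyperplanes through $x$. Near $x$, the flat $L$ is contained in $\bar G$. By convexity, $x$ is the smallest point of $C\cap L$. If $x$ lies on fewer than $d$ hyperplanes, it is marked.

Otherwise $x$ is a vertex of $\bar G$. The vertices and the edges of this pointed polyhedron form a connected set. They cannot all lie in $C$, because $\bar G$ would then be a polytope contained in $C$. Hence some edge meets both $C$ and its complement. This edge lies on a line $L'$ of the arrangement and contains an end point of $C\cap L'$, which is marked. $\square$

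**Theorem 1** *Fix $n\ge3$, and let $k\ge1$. For arbitrary returns and probabilities, the subset of $X$ defined by at most $k$ of the inequalities (1) has $O(kT^{d-1})$ facets and $O(k^{\lfloor d/2\rfloor}T^{d-1})$ vertices. In particular, these bounds hold for $P$ with $k=m$.*

**Proof.** Denote the set by $C$. The assertion is trivial if $\dim C\le1$. The bounds increase with $d$, so we may pass to the affine hull of $C$ and assume that $C$ has full dimension $d\ge2$. Including the $n$ inequalities of $X$, the set is given by at most $k+n$ conditions

$$g_i(x)=a_{i0}(x)+\sum_t\big(a_{it}(x)\big)_+\le0,$$

where the functions $a_{it}$ are affine and each sum has at most $T$ terms.

*Step 1: Perturbation.* Change the functions $a_{it}$, $t\ge1$, so that their zero sets form a generic arrangement and each $g_i$ moves by at most $\delta$ on a fixed bounded neighborhood of $X$. Then subtract from each $g_i$ a constant in $(\delta,2\delta)$, chosen so that $g_i$ does not vanish identically on any face. This excludes only finitely many constants. The new polytope contains $C$ and converges to $C$ as $\delta\downarrow0$. By (S1) it suffices to treat the new polytope, which we again call $C$.

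*Step 2: Counting cuts.* The function $g_i$ is the maximum of the *cuts* $a_{i0}+\sum_{t\in S}a_{it}$ over all sets $S$. Call a set of cuts *concurrent* if they all vanish at one point of $C$. We claim that for $1\le j\le d$ there are $O(k^jT^{d-1})$ concurrent sets of $j$ cuts.

There are $O(k^j)$ choices of the set $I$ of indices $i$ that occur. Fix $I$, and consider the arrangement of the at most $jT$ hyperplanes $a_{it}=0$ with $i\in I$, $t\geq 1$. Let the cuts vanish at $x\in C$, and let $G$ be the face containing $x$.

For $i\in I$ the function $g_i$ is affine on $G$ and vanishes at $x$, but not identically on $G$. As $G$ is relatively open, $g_i$ is positive somewhere on $G$. Proposition 1 therefore leaves $O(T^{d-1})$ choices of $G$.

A cut vanishing at $x$ attains the maximum that defines $g_i(x)$. Its set $S$ is thus determined by $G$, except for at most $d$ indices with $a_{it}(x)=0$. For given $I$ and $G$ there are at most $j2^d$ candidate cuts, and the claim follows. The case $j=1$ bounds the number of facets.

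*Step 3: Counting vertices.* Relax every cut by its own small generic positive amount. The resulting polytope $C'$ is simple, with exactly $d$ tight cuts at each vertex. By (S1) it has at least as many vertices as $C$. By compactness, if the amounts are small enough, cuts that are tight at a common point of $C'$ are concurrent.

We now argue as in [18]. Take a linear function that is not constant on any edge of $C'$. At each vertex, some $\lceil d/2\rceil$ edges all increase this function or all decrease it. These edges span a face defined by $\lfloor d/2\rfloor$ tight cuts, and the vertex is the lowest or the highest point of that face. The number of vertices is therefore at most twice the number of concurrent sets of $\lfloor d/2\rfloor$ cuts. $\square$

## 4 The dominance gap

From now on the scenarios are equally likely. For $v\in\mathbb R^T$, let $L_s(v)$ be the sum of the $s$ smallest entries, with $L_0=0$. We identify vectors with random variables and use the classical majorization criterion [10, 14]:

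$$v\succeq_{(2)}y\quad\Longleftrightarrow\quad L_s(v)\ge L_s(y),\quad s=1,\dots,T. \tag{3}$$

Let $Q_e=[-1,1]^e$. A *system* on $Q_e$ consists of a list $v(w)$ of affine functions of $w\in\mathbb R^e$, called *entries*, and an equally long list $y$ of constants, called *references*. The distinct values of the references are its *levels*. Its *gap* is

$$\Delta(w)=\max_{s\ge0}\big[L_s(y)-L_s(v(w))\big].$$

This function is nonnegative, convex and piecewise linear. Multiplying both lists by $\varepsilon>0$ multiplies the gap by $\varepsilon$. Adding one constant to both lists leaves it unchanged. The empty system has gap zero.

The length of a system will determine the number of scenarios, and its levels will become realizations of $Y$. We need three constructions.

**Proposition 2** *Let two systems on $Q_e$ have gaps $\Delta_1,\Delta_2$, and let $\ell_1,\ell_2$ be affine functions. There is a system whose gap on $Q_e$ equals*

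$$\max\{\Delta_1+\ell_1,\ \Delta_2+\ell_2\}$$

*plus a constant. Its length and its number of levels exceed the respective totals of the two systems by at most 2.*

**Proof.** Denote the systems by $(v^1,y^1)$ and $(v^2,y^2)$. Put $\sigma=\sum_t(y^1_t-v^1_t)$, and choose $c$ with $\ell_1+c\ge0$ on $Q_e$. We join four groups:

1. the entry $W-\ell_1-c$, with reference $W$;
2. the first system, translated by $2W$;
3. the entry $3W+\ell_1-\ell_2+\sigma$, with reference $3W$;
4. the second system, translated by $4W$.

For large $W$, the groups appear in this order in both sorted lists, for all $w\in Q_e$. The differences of the partial sums are then $0$, the numbers $c+\ell_1+L_s(y^1)-L_s(v^1)$, and the numbers $c+\ell_2+L_s(y^2)-L_s(v^2)$, with $s\ge0$. Their maximum is the asserted function plus $c$. $\square$

**Proposition 3** *Suppose that all entries and references of a system with gap $\Delta$ lie in $[-\rho,\rho]$ on $Q_e$. Given affine functions $\ell_1,\dots,\ell_J$, append the $2J$ entries $\pm\ell_j$ with references $\pm\rho$. At every point of $Q_e$ where all $|\ell_j|\ge\rho$, the new gap equals*

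$$\Delta+\sum_{j=1}^J\big(|\ell_j|-\rho\big).$$

**Proof.** At such a point the sorted entries are the numbers $-|\ell_j|$, then the old entries, and then the numbers $|\ell_j|$. The references are grouped in the same way. Over the first group, the difference of the partial sums rises to $\sum_j(|\ell_j|-\rho)$. Over the second group it follows the old differences, increased by this amount. Over the third group it does not increase. $\square$

The third construction is the vernier. Define

$$\kappa(\tau)=\max_{\zeta\in\mathbb Z}\,(2\zeta\tau-\zeta^2)=\tau^2-\operatorname{dist}(\tau,\mathbb Z)^2 .$$

This function is convex and piecewise linear. Its slope increases by 2 at each point of $\mathbb Z+\frac12$.

**Proposition 4** *Let $1\le M\le K$ be integers, and let $\tau$ be an affine function with $|\tau|\le KM+\frac12$ on $Q_e$. There is a system of length $8K$ with $2M$ levels whose gap on $Q_e$ equals $\kappa(\tau)$ plus an affine function.*

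**Proof.** Put $M'=M+1$, $q=M+M'$ and $H=2K$. The entries form two arithmetic progressions:

$$qM'(2k-1)-2M'\tau\quad\text{and}\quad qM(2l-1)+2M\tau,\qquad -H<k,l\le H .$$

The references are $MM'c_s$, $-2H<s\le2H$, where $c_s$ is the point of $[-(2M-1),\,2M-1]$ nearest to $2s-1$. The length is $4H=8K$, and there are $2M$ levels.

Define $\chi$ by $\chi(0)=0$ and $\chi(s)-\chi(s-1)=c_s$. Then $\chi$ is even and $\chi(s)\le s^2$, with equality for $|s|\le M$. We have

$$L_{2H+s}(y)=MM'\big(\chi(s)-\chi(2H)\big).$$

The smallest entries form an initial segment of each progression. Hence $L_{2H+s}(v)$ is the minimum of

$$qM'(k^2-H^2)+qM(l^2-H^2)-2\tau(M'k-Ml)-2H\tau$$

over the integers $|k|,|l|\le H$ with $k+l=s$. Write $\zeta=M'k-Ml$, and observe that

$$qM'k^2+qMl^2-MM'(k+l)^2=\zeta^2 .$$

It follows that

$$\Delta=\text{const}+2H\tau+\max_{|k|,|l|\le H}\Big[2\zeta\tau-\zeta^2-MM'\big(s^2-\chi(s)\big)\Big],\qquad s=k+l. \tag{4}$$

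Every term in the maximum is at most $\kappa(\tau)$.

To obtain equality, choose an integer $\zeta$ nearest to $\tau$ with $|\zeta|\le KM$. Since $M$ and $q=2M+1$ are coprime, there is an integer $s$ with $|s|\le M$ such that $q$ divides $\zeta+Ms$. Put

$$k=\frac{\zeta+Ms}{q},\qquad l=s-k=\frac{M's-\zeta}{q}.$$

Then $M'k-Ml=\zeta$ and $|k|,|l|\le K/2+M\le H$. The corresponding term in (4) equals $\kappa(\tau)$. $\square$

## 5 Folding

For a convex piecewise linear function $F$ on $Q_e$, we define its *profile* by

$$F^\flat(\theta)=\min\{F(w): w\in Q_e,\ w_1=\theta\}.$$

The profile is convex and piecewise linear. Let $\nu(F)$ be the number of its break points in $(-1,1)$. Our aim is a short system with few levels and a large value of $\nu(\Delta)$.

For an integer $N\ge1$, put

$$\alpha_N(\theta)=8\kappa(N\theta),\qquad \beta_N(\theta)=8\kappa\big(N\theta-\tfrac12\big)+8N\theta-2 .$$

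The multiples of $1/(2N)$ divide $[-1,1]$ into $4N$ intervals, on each of which both functions are affine. Half of their difference,

$$\omega_N(\theta)=\tfrac12\big(\alpha_N(\theta)-\beta_N(\theta)\big)=4\operatorname{dist}\big(N\theta,\mathbb Z+\tfrac12\big)^2-4\operatorname{dist}(N\theta,\mathbb Z)^2,$$

maps each of these intervals affinely onto $[-1,1]$.

**Proposition 5** *Let $A$ and $B$ be convex piecewise linear functions on $Q_e$. On $Q_{e+1}$, with first coordinate $\theta$, define*

$$F_\varepsilon(\theta,w)=\max\big\{\alpha_N(\theta)-w_1+\varepsilon A(w),\ \ \beta_N(\theta)+w_1+\varepsilon B(w)\big\}. \tag{5}$$

*There are $4N\nu(A+B)$ disjoint closed intervals in $(-1,1)$, independent of $\varepsilon$ and containing no multiple of $1/(2N)$, such that for all small $\varepsilon>0$ the profile $F_\varepsilon^\flat$ is not affine on any of them.*

**Proof.** We have

$$F_\varepsilon^\flat(\theta)=\tfrac12\big(\alpha_N(\theta)+\beta_N(\theta)\big)+G_\varepsilon\big(\omega_N(\theta)\big), \tag{6}$$

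where

$$G_\varepsilon(s)=\min_{w\in Q_e}\max\big\{s-w_1+\varepsilon A(w),\ w_1-s+\varepsilon B(w)\big\}.$$

We claim that $2G_\varepsilon(s)/\varepsilon\to(A+B)^\flat(s)$ for every $s\in(-1,1)$. Let $|A|,|B|\le c$ on $Q_e$.

For the upper estimate, take a minimizer of $A+B$ subject to $w_1=s$, and let its first coordinate vary over $[s-c\varepsilon,s+c\varepsilon]$. The difference of the two terms in the maximum is nonnegative at the left end and nonpositive at the right end. At some point both terms therefore equal $\varepsilon(A+B)/2$. By continuity, $\limsup 2G_\varepsilon(s)/\varepsilon\le(A+B)^\flat(s)$.

For the lower estimate, let $w$ attain $G_\varepsilon(s)$. Then $|s-w_1|-c\varepsilon\le G_\varepsilon(s)\le c\varepsilon$, so $w_1\to s$. A maximum of two numbers is at least their average, and thus $2G_\varepsilon(s)/\varepsilon\ge(A+B)^\flat(w_1)$. This proves the claim.

Surround the break points of $(A+B)^\flat$ by disjoint closed intervals in $(-1,1)$. By (S2), $G_\varepsilon$ is not affine on any of them when $\varepsilon$ is small. The preimage of each interval under $\omega_N$ consists of $4N$ intervals. By (6), they have the required properties. $\square$

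The count in Proposition 5 involves the sum $A+B$, although $A$ and $B$ occur in different branches of (5). This allows us to use a sum of two gaps while forming only their maximum.

**Proposition 6** *Let two systems on $Q_e$ have gaps $A$ and $B$, and let $K\ge1$ be an integer. There is a system on $Q_{e+1}$ whose gap $\Delta$ satisfies*

$$\nu(\Delta)\ge4K\,\nu(A+B).$$

*Its length exceeds the total length of the two systems by at most $8K+2$. Its number of levels exceeds their total by at most 6.*

**Proof.** On $[-1,1]$, the functions $\alpha_K$ and $\beta_K$ differ by affine functions from

$$\sum_{j=-K}^{K-1}8\big|K\theta-j-\tfrac12\big|\qquad\text{and}\qquad\sum_{j=-K+1}^{K-1}8\,|K\theta-j|,$$

respectively. Let $E$ be the union of the intervals given by Proposition 5 for $N=K$. On $E$, all these absolute values are bounded below by a positive constant independent of $\varepsilon$.

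Multiply both systems by $\varepsilon$. Their entries and references then lie in $[-\rho,\rho]$, with $\rho$ proportional to $\varepsilon$. Apply Proposition 3 to the first system with the first sum, and to the second system with the second sum. Each application adds at most $4K$ entries and two levels. For small $\varepsilon$, the new gaps on $E\times Q_e$ are $\alpha_K+\varepsilon A$ and $\beta_K+\varepsilon B$, each up to one affine function.

Proposition 2 now gives a system whose gap equals $F_\varepsilon$ plus a constant on $E\times Q_e$. Its profile has a break point in each interval of $E$. $\square$

**Proposition 7** *For all integers $e\ge1$ and $1\le M\le K$, there is a system on $Q_e$ of length at most $14eK$, with at most $6eM$ levels, whose gap satisfies*

$$\nu(\Delta)\ge2K^eM^{\lceil e/2\rceil}.$$

**Proof.** For $e=1$, use Proposition 4 with $\tau=KMw_1$. The gap has $2KM$ break points in $(-1,1)$.

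For $e=2$, apply Proposition 6 to this system and the empty system. The length is at most $16K+2$, there are at most $2M+6$ levels, and $\nu\ge8K^2M$.

We now pass from $e$ to $e+2$. Let $\Delta$ be the gap constructed on $Q_e$. Apply Proposition 5 with $N=KM$ and $A=B=\Delta$, and fix a sufficiently small $\varepsilon$. The function (5) becomes $A'+B'$, where

$$A'(\theta,w)=\max\{\alpha_{KM}(\theta)-w_1,\ \beta_{KM}(\theta)+w_1\},\qquad B'(\theta,w)=\varepsilon\Delta(w).$$

Thus $\nu(A'+B')\ge4KM\,\nu(\Delta)$.

The function $B'$ is the gap of the old system multiplied by $\varepsilon$. To represent $A'$, apply Proposition 4 with $\tau=KM\theta$ and with $\tau=KM\theta-\frac12$, multiply both systems by 8, and use Proposition 2. Up to a constant, $A'$ is then the gap of a system of length at most $16K+2$ with at most $4M+2$ levels.

Proposition 6, applied to these two systems on $Q_{e+1}$, gives a system on $Q_{e+2}$ with $\nu\ge16K^2M\,\nu(\Delta)$. The length has increased by at most $24K+4\le28K$. The number of levels has increased by at most $4M+8\le12M$. $\square$

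## 6 Extremal markets

It remains to turn a system into a market in which the reference return is the return of the index. We introduce one more variable, $h$, which covers the gap at the expense of the mean.

**Proposition 8** *Let a system on $Q_e$ have gap $\Delta$, length $T_0$ and $m_0$ levels. Let $h_0=1+2\max_{Q_e}\Delta$ and $0<\gamma<\frac12$. There are an affine map $V:\mathbb R^{e+1}\to\mathbb R^{T_0+2e+2}$ and a point $z^*$ with the following properties.*

*(a) The vector $V(z^*)$ has at most $m_0+2e+2$ distinct entries.*

*(b) The sum of the entries of $V(w,h)$ equals a constant minus $h$.*

*(c) The set $Z=\{(w,h):V(w,h)\succeq_{(2)}V(z^*)\}$ is a polytope, and*

$$\Big\{w\in Q_e,\ \tfrac{\Delta(w)}{1-\gamma}\le h\le h_0\Big\}\ \subset\ Z\ \subset\ \Big\{w\in Q_e,\ h\ge\tfrac{\Delta(w)}{1+\gamma}\Big\}. \tag{7}$$

**Proof.** Let $\mathbf 1=(1,\dots,1)\in Q_e$. For a large number $W$, put

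$$\tilde v_t(w,h)=v_t(w)+\frac{h}{2W}\big(y_t-v_t(\mathbf 1)\big).$$

The entries of $V$ and their references are as follows.

| Group | Entries | References |
|---|---|---|
| pairs, $j=1,\dots,e$ | $-(j+1)W\pm w_j$ | $-(j+1)W\pm1$ |
| low entry | $-W+h$ | $-W$ |
| core, $t=1,\dots,T_0$ | $\tilde v_t$ | $y_t$ |
| high entry | $3W-2h+\sum_t(y_t-\tilde v_t)$ | $W$ |

At $z^*=(\mathbf 1,2W)$, the low entry equals $W$, the high entry equals $-W$, and every other entry equals its reference. Thus $V(z^*)$ is a permutation of the references, which gives (a). The sum of the entries exceeds the sum of the references by $2W-h$, which gives (b).

Let $\tilde\Delta=\max_s[L_s(y)-L_s(\tilde v)]\ge0$. For large $W$ we have

$$|\tilde\Delta(w,h)-\Delta(w)|\le\gamma|h|. \tag{8}$$

Suppose that $(w,h)\in Z$. By (3), the sum of any $s$ entries is at least the sum of the $s$ smallest references. Taking all pairs with index above $j$ and one entry of pair $j$, we obtain $|w_j|\le1$. Taking all pairs, the low entry and any subset of the core, we obtain $h\ge\tilde\Delta(w,h)\ge0$. Taking all entries gives $h\le2W$. Hence the polyhedron $Z$ is bounded, and (8) yields the second inclusion in (7).

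Conversely, let $(w,h)$ belong to the set on the left of (7). Then $h\ge\tilde\Delta(w,h)$ by (8). On this set the core entries are bounded independently of $W\ge1$. For large $W$, the groups therefore appear in the same order among the sorted entries as among the sorted references. The inequalities (3) reduce to $|w_j|\le1$, $h\ge\tilde\Delta$ and $h\le2W$, all of which hold. $\square$

**Theorem 2** *Let $n\ge3$ and $18n\le m\le T$. Put $K=\lfloor T/(18n)\rfloor$ and $M=\lfloor m/(18n)\rfloor$. Consider markets with $n$ assets and $T$ equally likely scenarios, in which $Y=\frac1n\sum_jR_j$ has at most $m$ realizations.*

*(i) There is such a market whose frontier (2) has at least $M^{\lfloor(n-1)/2\rfloor}K^{n-2}$ break points.*

*(ii) There is such a market whose feasible set $P$ has at least $MK^{n-2}$ facets.*

*Consequently, for fixed $n$ both bounds of Theorem 1 for $P$ are sharp up to constant factors in this range.*

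**Proof.** Let $e=n-2$. We first describe the market associated with any system on $Q_e$ of length at most $14eK$ with at most $6eM$ levels.

Proposition 8 gives a map $V$ with at most $18eK\le T$ entries, and $V(z^*)$ has at most $10eM\le m$ distinct entries. Append constant entries, equal to one of the entries of $V(z^*)$, until there are $T$ of them. They add the same terms to both sides of every shortfall inequality, so $Z$ does not change.

Choose a simplex in $\mathbb R^{e+1}$ with vertices $z_1,\dots,z_n$ and centroid $z^*$, such that the facet opposite to $z_1$ is orthogonal to the $w_1$-axis. The vertex $z_1$ may lie on either side of this facet. Dilate the simplex about $z^*$ until it contains $Z$.

Let asset $j$ have the return vector $V(z_j)$. Then

$$R(x)=V\Big(\sum_jx_jz_j\Big),\qquad Y=V(z^*).$$

The map $x\mapsto\sum_jx_jz_j$ is an affine bijection of $P$ onto $Z$. The expected return equals a constant minus $h/T$, and $x_1$ is a nonconstant affine function of $w_1$ alone.

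*Part (i).* Take the system of Proposition 7, and define

$$\psi(\theta)=\min\{h:(w,h)\in Z,\ w_1=\theta\},\qquad -1\le\theta\le1.$$

By (7), this convex piecewise linear function lies between $\Delta^\flat/(1+\gamma)$ and $\Delta^\flat/(1-\gamma)$. By (S2), for small $\gamma$ it has at least $2K^eM^{\lceil e/2\rceil}$ break points in $(-1,1)$.

Let $\theta_0$ minimize $\psi$. At least $K^eM^{\lceil e/2\rceil}$ break points lie strictly on one side of $\theta_0$. Orient the simplex so that $x_1$ increases as $w_1$ moves from that side toward $\theta_0$. If $\theta$ lies on that side and $b$ is the corresponding value of $x_1$, then

$$\Phi(b)=\text{const}-\psi(\theta)/T .$$

These break points are therefore break points of $\Phi$. Finally, $\lceil e/2\rceil=\lfloor(n-1)/2\rfloor$.

*Part (ii).* Take the system of Proposition 4 with $\tau=KMw_1$, and multiply it by a small $\varepsilon$. Apply Proposition 3 with the functions $w_j-k/(K+1)$, where $2\le j\le e$ and $1\le k\le K$. The length is $8K+2K(e-1)$, and there are at most $2M+2$ levels.

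Outside thin neighborhoods of the zero sets of these functions, the gap equals

$$\varepsilon\kappa(KMw_1)+\sum_{j=2}^e\sum_{k=1}^K\Big|w_j-\frac{k}{K+1}\Big|$$

plus an affine function. It thus has at least $(2KM+1)(K+1)^{e-1}>MK^e$ different gradients on open subsets of $Q_e$.

Consequently, the full-dimensional polytope $\{w\in Q_e,\ \Delta(w)\le h\le h_0\}$ has more than $MK^e$ facets. By (7) and (S1), so does $Z\cap\{h\le h_0\}$ for small $\gamma$. The inequality $h\le h_0$ accounts for at most one of them. $\square$

Part (ii) determines the worst-case order of the number of inequalities needed to describe $P$ without additional variables. Part (i) applies also to linear programming formulations with additional variables. On the range where one basis is optimal, the optimal value is affine in $b$. A parametric simplex method must therefore visit at least as many bases as $\Phi$ has pieces, whichever formulation it uses.

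For $m=T$, the conclusion of part (i) holds on a nonempty open set of return matrices. To see this, add to each $R_j$ the constant $\delta(\mathbb E[R_j]-\mathbb E[Y])$, with $\delta>0$. The index does not change. The new feasible set contains $P$ and converges to $P$ as $\delta\downarrow0$, so by (S2) the lower bound persists for small $\delta$. At any point of $P$ with $\mathbb E[R(x)]>\mathbb E[Y]$, all inequalities (3) are now strict. By this Slater condition, the feasible set varies continuously under small changes of the returns, with $Y$ recomputed as their average. So does the frontier in the interior of its domain, and (S2) applies once more.

## 7 Utility functions

The duality theory of [3] uses the utility functions

$$u(\eta)=-\sum_i\mu_i(y_i-\eta)_+,\qquad \mu\ge0,$$

whose break points are the realizations $y_i$ with $\mu_i>0$. By [3, Thm. 2], applied to the polytope $\{x\in X:x_1\le b\}$, for every feasible $b$ we have

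$$\Phi(b)=\min_u\ \max_{x\in X,\ x_1\le b}\ \mathbb E\big[R(x)+u(R(x))-u(Y)\big]. \tag{9}$$

Some minimizer has at most $d$ break points. Indeed, when (2) is written with cuts, it is a linear program in $d$ variables and has an optimal dual solution with at most $d$ nonzero multipliers. A simple utility function thus suffices for each value of $b$. Along the frontier, however, its break points may have to change many times.

**Theorem 3** *Fix $n\ge3$, let $18n\le m\le T$ and $k\ge1$, and consider the market of Theorem 2(i). Suppose that for every feasible $b$ a minimizer $u_b$ in (9) with at most $k$ break points has been selected. Then the functions $u_b$ have at least*

$$c_n\,(m/k)^{\lfloor(n-1)/2\rfloor}$$

*different sets of break points, where $c_n>0$ depends only on $n$.*

**Proof.** For a set $I$ of at most $k$ realizations of $Y$, let $\Phi_I$ be the frontier obtained by keeping only the corresponding inequalities (1). Then $\Phi_I\ge\Phi$. By Theorem 1, $\Phi_I$ has $O(k^{\lfloor d/2\rfloor}T^{d-1})$ linear pieces.

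If $I$ is the set of break points of $u_b$, then $\mathbb E[u_b(R(x))]\ge\mathbb E[u_b(Y)]$ for every $x$ satisfying the retained inequalities. Hence (9) gives $\Phi_I(b)\le\Phi(b)$, and the two values are equal.

On each linear piece of $\Phi$, some set $I$ is selected for infinitely many $b$. The function $\Phi_I$ then has a piece on the same line. Different pieces of the concave function $\Phi$ lie on different lines. The number of pieces of $\Phi$ is therefore at most the total number of pieces of the functions $\Phi_I$ over the selected sets $I$. Theorem 2(i) completes the proof. $\square$

Our examples use returns on widely separated scales, and we make no claim about typical historical data. For a single value of $b$, problem (2) remains a linear program of polynomial size. Theorem 2 also holds when $n$ grows, provided that $18n\le m\le T$, but we have proved its sharpness only for fixed $n$.
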